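# Near-optimal social learning with bots on every undirected network

Claude

*Autonomous unpublished manuscript*

**Abstract.** Agents on a network estimate an unknown state from independent Bernoulli signals, while bots rewrite the messages on an $\epsilon$ fraction of the links in each round. For every undirected network and every horizon $T\ge1/\epsilon$, we determine the best achievable mean absolute error of a uniformly random agent, up to a factor polylogarithmic in $1/\epsilon$. To within this factor, lying is no more harmful than deleting the same number of links. The equivalence can fail polynomially at shorter horizons and on directed networks. We also give a single rule that knows neither the network nor $\epsilon$. It is optimal up to a factor polylogarithmic in $T$ on every undirected network, once $T$ exceeds both $1/\epsilon$ and the average degree.

## I. Introduction

A reader who follows the news alone eventually learns the truth. A social network lets her learn faster, but it also exposes her to bots. Vial and Subramanian [1] quantified this danger for a non-Bayesian averaging rule on a directed random graph. Under their assumptions, a typical agent learns the true state if the horizon $T$ is much smaller than the inverse density of bots. If $T$ is much larger, she forgets it and adopts the bots' view.

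Their theorem concerns one rule, one graph model, and bots that always say the same thing. It leaves open how much of the damage is unavoidable. If agents defend themselves as well as possible, and bots lie as well as possible, how much of the network's benefit survives? Which graph parameter decides this?

In the first part of the paper (Section III), we answer both questions for undirected networks. Suppose an adversary controls an $\epsilon$ fraction of the links. Its crudest option is to delete them. An agent left in a component $S$ can then use only $|S|T$ signals, so her error is at least of order $(|S|T)^{-1/2}$. Let $\varphi(\epsilon)$ be the largest average of $|S|^{-1/2}$ over agents that such a deletion can produce. We show that no attack does much better (Theorem 1). For every undirected network and every $T\ge1/\epsilon$,

$$
\frac{\varphi(\epsilon)}{64\sqrt T}\ \le\ \inf_{\text{rules}}\ \sup_{\theta,\ \text{attacks}}\ \mathbb E|\theta_T(i^*)-\theta|\ \le\ C\log^{7/2}(e/\epsilon)\,\frac{\varphi(\epsilon)}{\sqrt T}. \tag{1}
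$$

Here $\theta$ is the state and $\theta_T(i^*)$ is the estimate of a uniformly random agent. The upper bound holds against bots that see every signal, send arbitrary messages, and move between links in every round. It needs no assumption on expansion, connectivity, or maximum degree.

Both restrictions in (1) matter (Theorem 2). When $\epsilon T$ is small, there are trees on which lying beats deletion by a factor of order $(\epsilon T)^{-1/3}$. On directed networks, it can win by a factor of order $\epsilon^{-1/3}$ at arbitrarily long horizons. Thus the timescale at which the agents of [1] begin to forget has a second meaning. It is the point from which lies lose their advantage over silence on all undirected networks.

In the second part (Section IV), we describe the rules. The one behind (1) uses the network only through a single number, the trust placed in each link. We then remove this tuning (Theorem 3). One rule, in which an agent knows only her own neighbors and the time, attains (1) with $\log^5T$ in place of $\log^{7/2}(e/\epsilon)$, provided $T$ is also at least the average degree. Both rules send polynomially many (in $T$) numbers per message.

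Section II defines the model, Section V discusses related work, and the appendices contain the proofs.

*Notational conventions:* $C$ denotes an absolute constant that may change between occurrences. Logarithms are natural unless marked, and $x_+=\max\{x,0\}$. For a set $S$ of agents, $\partial S$ is the set of links with exactly one end in $S$. We write $[z]$ for the vector $z$ with each entry clipped to $[-1,1]$.

## II. Learning model

The network is a simple undirected graph $G=(A,E)$ with $n=|A|$ agents, none of them isolated. The state is $\theta\in[0,1]$. In each round $t$, agent $i$ receives an independent signal $s_t(i)\sim\mathrm{Bernoulli}(\theta)$ and then exchanges one message with each neighbor. After round $T$, she outputs an estimate $\theta_T(i)\in[0,1]$.

A *rule* specifies each agent's messages and estimate as functions of what she has seen and of her own random coins. Messages are unrestricted in size. Unless we say otherwise, a rule may depend on $G$, $\epsilon$, and $T$. Its *error* is $\mathbb E|\theta_T(i^*)-\theta|$, where $i^*$ is an independent, uniformly random agent.

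Fix a density $\epsilon\in[0,1]$. We compare two adversaries.

- The *lying adversary* has at most $\epsilon|E|$ bots, each used in one of two ways. A bot can be attached to an agent as an extra neighbor before round 1, as in [1], and send her arbitrary messages. Or it can choose a link afresh in each round and replace the messages crossing it in both directions. This adversary knows $G$, $\theta$, the rule, and all past and future signals and coins.
- The *silent adversary* chooses at most $\epsilon|E|$ links in advance, without seeing signals or coins. All messages on these links are replaced by blanks.

Let $R(\epsilon,T)$ be the infimum over rules of the worst-case error over $\theta$ and the lying adversary. Define $R_0(\epsilon,T)$ in the same way for the silent adversary. Clearly $R_0\le R$.

## III. Learning outcome

### A. Graph parameter

For $\epsilon\ge0$, define the *fragmentation profile*

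$$
\varphi(\epsilon)=\max_{F\subseteq E,\ |F|\le\epsilon|E|}\ \frac1n\sum_{S\text{ component of }G-F}\sqrt{|S|}.
$$

This function is nondecreasing, is at least $n^{-1/2}$, and equals 1 for $\epsilon\ge1$. It also grows at most linearly, as we prove in Appendix II-A.

**Lemma 1.** *If $0<\delta\le x$, then $\varphi(x)\le7(x/\delta)\varphi(\delta)$. In particular, $\varphi(\delta)\ge\delta/7$ for $\delta\le1$.*

Two examples show the range of behavior for $\epsilon\le1$. If $G$ is connected, then $G-F$ has at most $1+|F|$ components, so Cauchy–Schwarz gives

$$
\varphi(\epsilon)\le\sqrt{(1+\epsilon|E|)/n}. \tag{2}
$$

Cycles and circular ladders attain this order, namely $\sqrt\epsilon+n^{-1/2}$.

Next, suppose degrees are bounded and $|\partial S|\ge\kappa\sqrt{|S|}$ whenever $|S|\le n/2$, for a constant $\kappa>0$. Summing over components gives $\varphi(\epsilon)\le n^{-1/2}+2\epsilon|E|/(\kappa n)$, so $\varphi(\epsilon)$ has order $\epsilon+n^{-1/2}$. This covers bounded-degree expanders and grids of any fixed dimension at least two.

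### B. Main result

**Theorem 1.** *Let $G$ be any undirected network, $\epsilon\in[0,1]$, and $T\ge1$. Put $\delta=\min\{1,\epsilon+1/T\}$ and $L=\log(e/\delta)$. Then*

$$
\frac{\varphi(\epsilon)}{64\sqrt T}\le R_0(\epsilon,T)\le R(\epsilon,T)\le CL^{7/2}\frac{\varphi(\delta)}{\sqrt T}.
$$

*In particular, if $\epsilon T\ge1$, then (1) holds and $R(\epsilon,T)\le C\log^{7/2}(e/\epsilon)\,R_0(\epsilon,T)$.*

The last sentence follows from the display and Lemma 1. We note several consequences, ignoring logarithmic factors and taking $\epsilon T\ge1$ in the first three.

- A planar grid achieves error $\epsilon/\sqrt T+1/\sqrt{nT}$. This is the optimal rate for a trusted server with $n$ clients, of which an $\epsilon$ fraction are corrupt [2].
- Degrees determine the outcome in [1], but they do not determine what is achievable. A circular ladder and a 3-regular expander have the same degrees. For large $n$, their optimal errors are $\sqrt{\epsilon/T}$ and $\epsilon/\sqrt T$, respectively.
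- Against well-defended agents, the adversary faces a graph partitioning problem. One deleted set, chosen without regard to the rule or the horizon, is near-optimal.
- If each agent has only $m\le\lceil T/2\rceil$ signals, the proof gives error $CL^{7/2}\varphi(\delta)/\sqrt m$. Take $m=1$, as in naive learning [3], and increase $\epsilon$ to $1/n$ if necessary. By (2), the error tends to zero on all connected networks of bounded average degree as $n,T\to\infty$ and $\epsilon\to0$.

The proof is in Appendices I and II, but a short argument explains why $\varphi$ appears. Each agent's sample mean has noise of order $\sigma=T^{-1/2}$. Let agents cancel their noise by passing it along links, with at most $\lambda$ crossing any link. A bot can then inject at most about $\lambda$, whatever it says.

A set $S$ holds net noise of order $\sigma\sqrt{|S|}$ and can export $\lambda|\partial S|$. It is stuck only if $\sigma\sqrt{|S|}>\lambda|\partial S|$. But then cutting off $S$ would earn the silent adversary more than $\lambda$ per deleted link. So we set $\lambda$ slightly above that adversary's best return per link, $\sigma n\varphi(\epsilon)/(\epsilon|E|)$. The stuck noise and the injected error should then both be about $\sigma n\varphi(\epsilon)$.

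Two difficulties remain. First, there are exponentially many sets, and some hold far more noise than $\sigma\sqrt{|S|}$. Lemma 2 controls all of them at once. Second, noise may have to travel a distance $1/\epsilon$, for which averaging needs about $1/\epsilon^2$ rounds. Lemma 3 shows that an accelerated method needs only about $1/\epsilon$ rounds and still tolerates the bots.

### C. Comments on assumptions

The next theorem shows that the equivalence needs both a long horizon and an undirected network. In a directed network, some links carry messages one way only, and the definitions are otherwise unchanged.

**Theorem 2.** *Let $k\ge2$ be an integer.*

*(a) For every $T\ge16$, there are a density with $k^{-3}/2\le\epsilon T\le2k^{-3}$ and arbitrarily large undirected trees on which $R(\epsilon,T)\ge(k/C)R_0(\epsilon,T)$.*

*(b) For $\epsilon=1/(k^3+2k)$, there are arbitrarily large directed networks on which $R(\epsilon,T)\ge(k/C)R_0(\epsilon,T)$ for all $T\ge16$.*

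In both examples, many communities rely on one hub and cannot compare notes before the horizon. Biasing the hub slightly is then much cheaper than cutting it off. The proof is in Appendix III.

For $0<\epsilon T<1$, Theorem 1 bounds $R/R_0$ on undirected networks by $CL^{7/2}/(\epsilon T)$. We do not know the best exponent between $1/3$ and 1, nor whether the logarithms in Theorem 1 are needed. Theorem 1 also makes no claim about the directed configuration model of [1].

## IV. Learning rules

Both rules reduce estimation to voting. For each threshold $c\in\mathcal C=\{1/T^2,2/T^2,\dots,1\}$, every agent votes $+1$ or $-1$ on whether $\theta\ge c$. Her estimate is the fraction of thresholds at which she votes $+1$. All thresholds are handled in parallel.

### A. Tuned rule

Let $N(i)$ be the set of neighbors of $i$, including attached bots, and let $d(i)=|N(i)|$. Agent $i$ holds evidence $a(i)\in\mathbb R$. She maintains a leaning $u(i)$ and, for each $j\in N(i)$, an accumulated disagreement $f(i,j)$. Given a trust level $\lambda>0$, define the drift $g(z)$ of a state $z=(u,f)$ by

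$$
g_i(z)=\frac1{2d(i)}\Big(\frac{a(i)}\lambda-\sum_{j\in N(i)}\big(f(i,j)-f(j,i)\big)\Big),\qquad g_{ij}(z)=\frac{u(i)-u(j)}2 .
$$

Evaluating the drift takes one round, in which $j$ reports $u(j)$ and $f(j,i)$ to $i$. Any report that is not a number in $[-1,1]$ is read as 0.

> **Algorithm 1: Vote$(a,\lambda)$**
>
> 1. Set $z=0$.
> 2. Repeat $\lfloor T/4\rfloor$ times: set $w=[z+g(z)]$, and then set $z=[z+g(w)]$.
> 3. Let $\bar u(i)$ be the average of $i$'s leaning over the states $w$. Agent $i$ votes $+1$ if $\bar u(i)\ge0$, and $-1$ otherwise.
>
> For $\lambda=0$ there is no communication. Both $\bar u(i)$ and the vote equal $+1$ if $a(i)\ge0$, and $-1$ otherwise.

In the tuned rule, agent $i$ first computes the mean $y(i)$ of her first $m=\lceil T/2\rceil$ signals. Let $\sigma=m^{-1/2}$ and

$$
\lambda^*=C_0\,\sigma L^{5/2}\,\frac{n\varphi(\delta)}{\delta|E|}, \tag{3}
$$

where $C_0$ is the constant of Lemma 2. For each $c\in\mathcal C$, the agents run Vote$(y-c,\lambda^*)$. Agent $i$ keeps the resulting vote unless $|y(i)-c|>\sigma\sqrt L$. In that case she votes the sign of $y(i)-c$.

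### B. Parameter-free rule

Too little trust wastes the network, and too much empowers the bots. The right level (3) depends on information that agents are unlikely to have. The next theorem shows that they do not need it.

**Theorem 3.** *There is a single randomized rule, in which each agent knows only her own neighbors and the time, with the following properties for every undirected network, state, and lying attack.*

*(a) If the attack has density $\epsilon\in[0,1]$ and $T\ge\max\{2,|E|/n\}$, then*

$$
\mathbb E|\theta_T(i^*)-\theta|\le C(\log T)^5\,\frac{\varphi(\epsilon+1/T)}{\sqrt T}.
$$

*If also $\epsilon T\ge1$, this is at most $C(\log T)^5R_0(\epsilon,T)$.*

*(b) For any number of bots, every agent $i$ and every $T\ge2$ satisfy $\mathbb E|\theta_T(i)-\theta|\le C(\log T)/\sqrt T$.*

Each agent forms several opinions from disjoint batches of signals, at each of several trust levels. She then follows the least trusting level at which her opinions agree. Algorithm 2 does this for a known horizon. Its first step adds noise that makes each batch's errors symmetric, so that false unanimity is rare.

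> **Algorithm 2: Vote at threshold $c$ without tuning**
>
> Let $M=\lceil2\log_2T\rceil$, $J=\lceil3\log_2T\rceil$, and $m=\lfloor T/(2M)\rfloor$. Let $\lambda_0=0$ and $\lambda_l=2^l/T^2$ for $1\le l\le J$.
>
> 1. For each of her first $Mm$ signals $s$, agent $i$ draws two independent standard logistic variables. She records the larger with probability $(1+s-c)/2$, and the smaller otherwise.
> 2. She splits the records into $M$ batches of size $m$, with means $a^1(i),\dots,a^M(i)$.
> 3. The agents run Vote$(a^b,\lambda_l)$ for all batches $b$ and levels $l$.
> 4. Agent $i$ adopts the vote of the lowest level at which her $M$ votes agree. If there is none, she votes $+1$.

To remove knowledge of the horizon, agents restart on consecutive epochs of lengths $1,2,4,\dots$ and report the estimate from the last completed epoch. Epochs shorter than an absolute constant $T_0$ simply output $1/2$. Each message contains $O(T^2\log^2T)$ numbers. Theorem 3 is proved in Appendix I-C.

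## V. Related work

The signals, the bot budget, and the focus on a random agent at a finite horizon come from [1], which builds on the non-Bayesian model of [4]. Amir et al. [5] give a robust variant of DeGroot averaging. The version cited here tolerates finitely many bots on bounded-degree graphs of stretched subexponential growth. Their rule is much simpler than ours and protects each agent far from the bots. We treat all undirected graphs and a positive density of bots, and obtain near-optimal rates for the average agent.

Work on Byzantine social learning [6], [7] gives conditions under which all regular agents eventually identify a discrete state. Mallick and Chebolu [8] find the exact testing exponent for one agent on a fixed known graph, assuming signed messages and static faults. Robust gossip guarantees [9], [10] require the adversarial weight at each agent to be small relative to the algebraic connectivity. On a large unweighted grid, this excludes even one bot. Guarantees for most agents are known for suitably designed networks [11] and for gossip between random pairs [12]. We know of no earlier characterization of the optimal estimation error on each undirected network.

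The closest methods are the total variation penalties of Ben-Ameur et al. [13] and Peng et al. [14], from which we take the idea of capping each link's influence. Their explicit error bounds use a penalty large enough to force exact consensus in the absence of bots. Our rates require penalties that may be far smaller, where the remaining disagreement must be controlled.

Several tools are borrowed. Algorithm 1 is the extragradient method, analyzed as in [15], and splitting total variation problems by thresholds is classical [16]. Lemma 4 adapts the ball carving of [17] and Lee's observation [18] that its cost depends only on the sizes of balls. Lemma 5 uses the clustering step of [19] and a duality between distances and cuts in the spirit of [20]. The multiscale sum in Lemma 2 resembles optimal matching arguments [21]. Algorithm 2 combines Lepski's principle [22] with the use of independent median-unbiased estimates in [23]. The attack in Theorem 2 uses the standard mixture argument for contamination models [24].

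## References

[1] D. Vial and V. Subramanian, "Local non-Bayesian social learning with stubborn agents," arXiv:1904.12767.

[2] D. Yin, Y. Chen, K. Ramchandran, and P. Bartlett, "Byzantine-robust distributed learning: Towards optimal statistical rates," *ICML*, 2018.

[3] B. Golub and M. O. Jackson, "Naïve learning in social networks and the wisdom of crowds," *AEJ: Microeconomics*, 2010.

[4] A. Jadbabaie, P. Molavi, A. Sandroni, and A. Tahbaz-Salehi, "Non-Bayesian social learning," *Games Econ. Behav.*, 2012.

[5] G. Amir, I. Arieli, G. Ashkenazi-Golan, and R. Peretz, "Robust naive learning in social networks," arXiv:2102.11768, February 2021.

[6] L. Su and N. H. Vaidya, "Non-Bayesian learning in the presence of Byzantine agents," *DISC*, 2016.

[7] A. Mitra, J. A. Richards, and S. Sundaram, "A new approach to distributed hypothesis testing and non-Bayesian learning: Improved learning rate and Byzantine resilience," *IEEE Trans. Autom. Control*, 2021.

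[8] A. Mallick and I. Chebolu, "What information survives authenticated Byzantine communication?" arXiv:2611.30473.

[9] L. He, S. P. Karimireddy, and M. Jaggi, "Byzantine-robust decentralized learning via ClippedGossip," arXiv:2202.01545.

[10] R. Gaucher, A. Dieuleveut, and H. Hendrikx, "Unified breakdown analysis for Byzantine robust gossip," *ICML*, 2025.

[11] C. Dwork, D. Peleg, N. Pippenger, and E. Upfal, "Fault tolerance in networks of bounded degree," *SIAM J. Comput.*, 1988.

[12] B. Haeupler, M. Kaufmann, R. R. Ravi, and U. Schaller, "Adversarially-robust gossip algorithms for approximate quantile and mean computations," arXiv:2502.15320.

[13] W. Ben-Ameur, P. Bianchi, and J. Jakubowicz, "Robust consensus in distributed networks using total variation," arXiv:1309.7264.

[14] J. Peng, W. Li, and Q. Ling, "Byzantine-robust decentralized stochastic optimization over static and time-varying networks," arXiv:2005.06276.

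[15] A. Nemirovski, "Prox-method with rate of convergence $O(1/t)$ for variational inequalities with Lipschitz continuous monotone operators and smooth convex-concave saddle point problems," *SIAM J. Optim.*, 2004.

[16] D. S. Hochbaum, "An efficient algorithm for image segmentation, Markov random fields and related problems," *J. ACM*, 2001.

[17] G. Calinescu, H. Karloff, and Y. Rabani, "Approximation algorithms for the 0-extension problem," *SIAM J. Comput.*, 2005.

[18] E. Lee, "Partitioning a graph into small pieces with applications to path transversal," arXiv:1607.05122.

[19] M. Charikar, S. Guha, É. Tardos, and D. B. Shmoys, "A constant-factor approximation algorithm for the $k$-median problem," *J. Comput. Syst. Sci.*, 2002.

[20] H. Räcke, "Optimal hierarchical decompositions for congestion minimization in networks," *STOC*, 2008.

[21] M. Ajtai, J. Komlós, and G. Tusnády, "On optimal matchings," *Combinatorica*, 1984.

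[22] O. V. Lepski, "On a problem of adaptive estimation in Gaussian white noise," *Theory Probab. Appl.*, 1990.

[23] A. K. Kuchibhotla, S. Balakrishnan, and L. Wasserman, "The HulC: Confidence regions from convex hulls," *J. R. Stat. Soc. B*, 2024.

[24] M. Chen, C. Gao, and Z. Ren, "Robust covariance and scatter matrix estimation under Huber's contamination model," *Ann. Statist.*, 2018.

## Appendix I. Proof of Theorems 1 and 3 (main steps)

### A. Two lemmas

For $u\in[-1,1]^A$, $a\in\mathbb R^A$, and $\lambda\ge0$, put

$$
\mathrm{TV}(u)=\sum_{\{i,j\}\in E}|u(i)-u(j)|,\qquad H_a(u)=\langle a,u\rangle-2\lambda\,\mathrm{TV}(u),\qquad \Gamma_\lambda(a)=\max_uH_a(u).
$$

Since $\mathrm{TV}(u)=\int_{-1}^1|\partial\{u>x\}|\,dx$, the value $H_a(u)$ is an average of values of $H_a$ at sign vectors. Hence some maximizer lies in $\{\pm1\}^A$.

**Lemma 2.** *There is an absolute constant $C_0\ge1$ for which the following holds. Let $\delta\in(0,1]$, $L=\log(e/\delta)$, and $\sigma>0$. Let $\xi(i)$, $i\in A$, be independent, with $\mathbb Ee^{x\xi(i)}\le e^{\sigma^2x^2}$ for $|x|\le\sqrt L/\sigma$. Then, with $\lambda^*$ as in (3),*

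$$
\mathbb E\,\Gamma_\lambda(\xi)\le2\lambda^*\delta|E|\qquad\text{for all }\lambda\ge\lambda^*.
$$

The second lemma is deterministic, which is why the adversary may know everything.

**Lemma 3.** *Let $T\ge4$, $\lambda\ge0$, and $\delta=\min\{1,\epsilon+1/T\}$. Suppose $\chi\in\{\pm1\}$, $\Delta>0$, and $a,\xi\in\mathbb R^A$ satisfy $\chi(a(i)-\xi(i))\ge\Delta$ for all $i$. Under any lying attack of density $\epsilon$, the set $W$ of agents who vote $-\chi$ in* Vote$(a,\lambda)$ *satisfies:*

*(i) $\Delta|W|\le80\lambda\delta|E|+2\Gamma_\lambda(\xi)$;*

*(ii) $\Delta\,|W\cap\{u^\circ=\chi\}|\le80\lambda\delta|E|$ for every maximizer $u^\circ\in\{\pm1\}^A$ of $H_\xi$.*

Both lemmas are proved in Appendix II. To pass from votes to estimates, call a vote at $c$ *correct* if it is $+1$ when $c\le\theta$ and $-1$ when $c>\theta$. Then

$$
|\theta_T(i)-\theta|\le T^{-2}\big(1+\#\{c\in\mathcal C:\ i\text{'s final vote at }c\text{ is wrong}\}\big). \tag{4}
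$$

Moreover, every nonincreasing $\psi:[0,1]\to[0,1]$ satisfies

$$
T^{-2}\sum_{c\in\mathcal C}\psi(|c-\theta|)\le2T^{-2}+2\int_0^1\psi. \tag{5}
$$

### B. Proof of Theorem 1

*Lower bound.* Let the silent adversary delete a set attaining $\varphi(\epsilon)$. The estimate of an agent $i$ in a component $S$ is a randomized function of $N=|S|T$ signals. Write $R_i(\theta)$ for her mean absolute error, and let $h=1/(4\sqrt N)$.

For $\theta\in[1/4,1/2]$, the Kullback–Leibler divergence between the laws of these signals under $\theta$ and $\theta+h$ is at most $16Nh^2/3=1/3$. By Pinsker's inequality, their variation distance is below $1/2$. Hence $R_i(\theta)+R_i(\theta+h)\ge h/2$. Integrating over $[1/4,1/2]$ gives

$$
\int_0^1R_i(\theta)\,d\theta\ge\frac h{16}=\frac1{64\sqrt{|S|T}}.
$$

Averaging over $i$ proves the lower bound.

*Upper bound.* If $T<4$, then $\varphi(\delta)\ge1/21$ and the bound is trivial. Otherwise, use the tuned rule with any $1\le m\le\lceil T/2\rceil$. It takes $m+2\lfloor T/4\rfloor\le T$ rounds.

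By Hoeffding's lemma, $\xi=y-\theta$ satisfies the hypothesis of Lemma 2. Fix $c$ and let $\Delta=|c-\theta|$. By Lemmas 2 and 3(i), the vote that Algorithm 1 gives $i^*$ is wrong with probability at most $\min\{1,\gamma/\Delta\}$, where

$$
\gamma=84\lambda^*\delta|E|/n=84C_0\sigma L^{5/2}\varphi(\delta).
$$

Let $\tau=\sigma\sqrt L$. If agent $i$ overrides this vote and is wrong, then $|\xi(i)|>\tau+\Delta$. If she keeps it, then $|\xi(i)|\ge\Delta-\tau$. So her final vote can be wrong only in one of two cases:

- Algorithm 1 gives her the wrong vote and $\Delta\le2\tau$.
- $|\xi(i)|\ge\max\{\tau,\Delta/2\}$.

Lemma 1 gives $2\tau/\gamma\le1/\delta$, so $\int_0^{2\tau}\min\{1,\gamma/\Delta\}\,d\Delta\le\gamma L$. For the second case, Cauchy–Schwarz and Hoeffding's inequality give

$$
\int_0^\infty\mathbb P\big(|\xi(i)|\ge\max\{\tau,\Delta/2\}\big)\,d\Delta=2\,\mathbb E\big[|\xi(i)|;\,|\xi(i)|\ge\tau\big]\le\sigma\sqrt{2e^{-2L}}\le\sigma\delta .
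$$

By (4) and (5), the error is at most $5T^{-2}+2\gamma L+2\sigma\delta$. Since $T^{-2}\le\sigma\delta\le7\sigma\varphi(\delta)$, this is at most $C\sigma L^{7/2}\varphi(\delta)$. Taking $m=\lceil T/2\rceil$ completes the proof. ∎

### C. Proof of Theorem 3

At time $T$, the last completed epoch has length between $T/4$ and $T$. If it is shorter than $T_0$, both bounds hold by enlarging $C$. By Lemma 1, it therefore suffices to analyze Algorithm 2 for a known horizon $T\ge T_0$, assuming $|E|/n\le4T$ in part (a).

*Step 1: Symmetric noise.* Fix $c\ne\theta$, and let $\Delta=|\theta-c|$ and $\chi=\operatorname{sign}(\theta-c)$. Let $\Lambda(x)=1/(1+e^{-x})$, so that $\Lambda'=\Lambda(1-\Lambda)$. The larger and smaller of two logistic variables have distribution functions $\Lambda-\Lambda'$ and $\Lambda+\Lambda'$. Thus a record $X$ has distribution function $\Psi=\Lambda-\chi\Delta\Lambda'$.

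Since $|(\log\Lambda')'|\le1$ and $\Delta\le1$,

$$
|\Lambda(x\pm\Delta/2)-\Lambda(x)|\le(\Delta/2)e^{1/2}\Lambda'(x)\le\Delta\Lambda'(x).
$$

So $\Psi(x)\le\Lambda(x-\Delta/2)$ if $\chi=1$, and $\Psi(x)\ge\Lambda(x+\Delta/2)$ if $\chi=-1$. The standard logistic variable $Z=\Lambda^{-1}(\Psi(X))$ therefore satisfies $\chi(X-Z)\ge\Delta/2$.

Let $\xi^b(i)$ be the mean of these variables $Z$ over batch $b$ of agent $i$. The $\xi^b(i)$ are independent and symmetric, and

$$
\chi\big(a^b(i)-\xi^b(i)\big)\ge\Delta/2. \tag{6}
$$

For $|x|\le1/2$, we have $\mathbb Ee^{xZ}=\pi x/\sin(\pi x)\le e^{2x^2}$. Also $m\ge2L$ for large $T_0$, because $L\le\log(eT)$. Hence each $\xi^b$ satisfies the hypothesis of Lemma 2 with $\sigma=\sqrt{2/m}$, which has order $\sqrt{(\log T)/T}$.

*Step 2: Part (b).* If $\max_b|\xi^b(i)|<\Delta/2$, then by (6) all of $i$'s votes at level 0 are correct. Her final vote is then correct whatever the bots do. The law of this maximum does not depend on $c$, so (4) and (5) bound her error by

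$$
3T^{-2}+4\,\mathbb E\max_b|\xi^b(i)|\le3T^{-2}+4\sigma\sqrt{2M}\le C(\log T)/\sqrt T .
$$

*Step 3: Part (a).* Define $\lambda^*$ by (3) with the present $\sigma$. We have $\varphi(\delta)/\delta\in[1/7,T]$ and $n/|E|\in[1/(4T),2]$, so $\lambda^*\in[T^{-2},T]$ for large $T_0$. Hence some level $l^*\ge1$ satisfies $\lambda^*\le\lambda_{l^*}\le2\lambda^*$.

For each level $l$ and batch $b$, choose $u^{l,b}$ uniformly among the sign vectors maximizing $H_{\xi^b}$ with $\lambda=\lambda_l$, using independent coins. By symmetry, for fixed $l$ and $i$, the signs $u^{l,1}(i),\dots,u^{l,M}(i)$ are independent and uniform.

If $i$'s final vote is wrong, then either one of her votes at level $l^*$ is wrong, or all her votes at some lower level are wrong. Thus one of the following occurs:

- For some $b$, her vote at $(l^*,b)$ is wrong.
- For some $l<l^*$ and some $b$, her vote at $(l,b)$ is wrong although $u^{l,b}(i)=\chi$.
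- For some $l<l^*$, we have $u^{l,b}(i)=-\chi$ for all $b$.

Using (6), apply Lemmas 2 and 3(i) to the first event and Lemma 3(ii) to the second. The third has probability at most $J2^{-M}\le JT^{-2}$. Since $\sum_{l\le l^*}\lambda_l\le4\lambda^*$, the final vote of $i^*$ is wrong with probability at most $\min\{1,\gamma/\Delta\}+JT^{-2}$, where now

$$
\gamma=648M\lambda^*\delta|E|/n\le C(\log T)^4\varphi(\delta)/\sqrt T .
$$

Also $\gamma\ge T^{-2}$. By (4) and (5), the error is at most $(3+J)T^{-2}+2\gamma(1+2\log T)\le C\gamma\log T$. The comparison with $R_0$ follows from Lemma 1 and Theorem 1. ∎

## Appendix II. Proof of Theorems 1 and 3 (details)

### A. Proof of Lemma 1

Let $B=\delta|E|$ and $\kappa=x/\delta\ge1$, and take $|F|\le\kappa B$. The boundary sizes of the components of $G-F$ sum to at most $2\kappa B$.

At most $4\kappa$ components have boundary size above $B/2$. By Cauchy–Schwarz, they contribute at most $\sqrt{4\kappa n}\le2\kappa n\varphi(\delta)$ to $\sum_S\sqrt{|S|}$.

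Pack the other components greedily into groups of total boundary size at most $B$. Every group but the last has total above $B/2$, so there are at most $5\kappa$ groups. Deleting the boundaries in one group leaves its members as components. Each group therefore contributes at most $n\varphi(\delta)$. This proves the first claim, and $x=1$ gives the second. ∎

### B. Proof of Lemma 2

Write $\Phi=n\varphi(\delta)$ and $B=\delta|E|$. We construct matrices that average over many agents but move little mass across any small cut. The first step shows that a metric in which agents are far from each other yields a good deletion attack.

**Lemma 4.** *Let $\rho\le1$ be a pseudometric on $A$, and let $2\le q\le n$ be an integer. Let $r(i)$ be the least radius at which the closed ball around $i$ contains at least $q$ agents. Then*

$$
\sum_ir(i)\le\sqrt q\,\Phi\Big(1+\frac{98\log(eq)}B\sum_{\{i,j\}\in E}\rho(i,j)\Big).
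$$

*Proof.* Independently draw $U$ uniform on $[0,1]$, $\beta$ uniform on $[0,1/4]$, and a uniform ordering of $A$. Call $v$ *active* if $r(v)>U$, and give each active $v$ the closed ball of radius $\beta r(v)$. This ball has fewer than $q$ agents. Label each agent by the first active center whose ball contains her, or by a blank if there is none. Let $F$ be the set of links whose ends have different labels.

Every active agent lies in a component of $G-F$ with fewer than $q$ agents. By Lemma 1 and monotonicity of $\varphi$,

$$
\#\{\text{active agents}\}\le\sqrt q\,n\varphi(|F|/|E|)\le\sqrt q\,\Phi\,(1+7|F|/B).
$$

The left side has mean $\sum_ir(i)$. It remains to show that each link $\{i,j\}$ lies in $F$ with probability at most $14\log(eq)\rho(i,j)$.

If the link lies in $F$, then, after possibly exchanging $i$ and $j$, the first ball containing $i$ misses $j$. Call $v$ a *candidate* if $r(v)>0$ and $\rho(v,i)\le r(v)/4$. Only a candidate's ball can contain $i$. Since $r$ is 1-Lipschitz, every candidate satisfies

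$$
\tfrac45r(i)\le r(v)\le\tfrac43r(i),\qquad\rho(v,i)\le r(i)/3<r(i).
$$

So there are fewer than $q$ candidates, and some candidate is active with probability at most $4r(i)/3$.

Condition on $U$, and list the active candidates $v_1,v_2,\dots$ by increasing $\rho(v,i)/r(v)$. For the ball of $v_l$ to contain $i$ and miss $j$, the variable $\beta$ must fall in an interval of length at most $\rho(i,j)/r(v_l)$. This has probability at most $5\rho(i,j)/r(i)$. In that event the balls of $v_1,\dots,v_{l-1}$ also contain $i$, so $v_l$ must precede them in the ordering. Independently of $\beta$, this has probability $1/l$.

Summing over $l$ gives the bound $(20/3)\log(eq)\rho(i,j)$. Doubling it accounts for exchanging $i$ and $j$. ∎

**Lemma 5.** *For each integer $2\le q\le n$, there is a symmetric stochastic matrix $D$ with entries at most $1/q$ such that*

$$
\|u-Du\|_1\le392\sqrt q\log(eq)\,\Phi\,\big(1+\mathrm{TV}(u)/B\big)\qquad\text{for all }u\in[-1,1]^A .
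$$

*Proof.* For a partition $\Pi$ of $A$ into blocks of size at least $q$, let $D_\Pi$ be the matrix that averages within blocks. Put $\mu=392\sqrt q\log(eq)\Phi/B$. Consider the finite zero-sum game in which the minimizer picks $\Pi$, the maximizer picks $S\subseteq A$, and the payoff is

$$
\sum_{i,j}D_\Pi(i,j)\,|1_S(i)-1_S(j)|-\mu|\partial S| .
$$

Fix a distribution on $S$, let $\rho(i,j)=\mathbb E|1_S(i)-1_S(j)|$, and define $r$ as in Lemma 4. Scan the agents by increasing $r(i)$, making $i$ a center if no earlier center lies within distance $2r(i)$. Assign every agent to a nearest center.

Distinct centers $v,v'$ satisfy $\rho(v,v')>2\max\{r(v),r(v')\}$. Hence the whole ball of radius $r(v)$ around $v$ is assigned to $v$, and all blocks have size at least $q$. Each agent $i$ is within $2r(i)$ of her center, so

$$
\sum_{i,j}D_\Pi(i,j)\rho(i,j)\le4\sum_ir(i).
$$

Since $\sum_{\{i,j\}\in E}\rho(i,j)=\mathbb E|\partial S|$, Lemma 4 shows that this partition has expected payoff at most $4\sqrt q\,\Phi$. By the minimax theorem, some convex combination $D$ of the matrices $D_\Pi$ satisfies

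$$
\sum_{i,j}D(i,j)\,|1_S(i)-1_S(j)|\le4\sqrt q\,\Phi+\mu|\partial S|\qquad\text{for all }S.
$$

Take $S=\{u>x\}$ and integrate over $x\in[-1,1]$. This gives $\sum_{i,j}D(i,j)|u(i)-u(j)|\le8\sqrt q\,\Phi+\mu\,\mathrm{TV}(u)$, and the left side is at least $\|u-Du\|_1$. ∎

We can now prove Lemma 2. Let $K=\lfloor\log_2\varphi(\delta)^{-2}\rfloor$. Then $2^K\le n$, and $K\le6L$ by Lemma 1. For $1\le k\le K$, let $D_k$ be the matrix of Lemma 5 with $q=2^k$. Set $\xi_0=\xi$ and $\xi_k=D_k\xi_{k-1}$.

All these matrices are doubly stochastic, so each $\xi_k(i)$ is a convex combination of the $\xi(j)$ with weights at most $2^{-k}$. The hypothesis implies that each $\xi(j)$ has mean zero and variance at most $2\sigma^2$. Hence $\mathbb E\|\xi_K\|_1\le2\sigma\Phi$.

Put $x_k=\sqrt{2^kL}/\sigma$ and $\tau_k=2L/x_k$. The hypothesis gives $\mathbb Ee^{\pm x_k\xi_k(i)}\le e^L$. Using $v_+\le e^{x_kv}/x_k$, we obtain

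$$
\mathbb E\big(|\xi_k(i)|-\tau_k\big)_+\le2e^{-L}/x_k\le\sigma\delta\,2^{-k/2}.
$$

By Lemma 1, the random variable

$$
Y=\|\xi_K\|_1+2\sum_{k=0}^{K-1}\sum_i\big(|\xi_k(i)|-\tau_k\big)_+
$$

therefore has mean at most $C\sigma\Phi$.

Now let $u\in[-1,1]^A$. The matrices are symmetric and the entries of $u-D_{k+1}u$ lie in $[-2,2]$, so

$$
\langle\xi,u\rangle=\langle\xi_K,u\rangle+\sum_{k=0}^{K-1}\langle\xi_k,u-D_{k+1}u\rangle\le Y+\sum_{k=0}^{K-1}\tau_k\|u-D_{k+1}u\|_1 .
$$

By Lemma 5, each term in the last sum is at most $C\sigma L^{3/2}\Phi(1+\mathrm{TV}(u)/B)$. For a large enough $C_0$, it follows that

$$
\langle\xi,u\rangle\le Y+\lambda^*\big(B+\mathrm{TV}(u)\big)\quad\text{for all }u,\qquad\mathbb EY\le\lambda^*B .
$$

Thus $\Gamma_\lambda(\xi)\le Y+\lambda^*B$ whenever $\lambda\ge\lambda^*$. Taking expectations proves the lemma. ∎

### C. Proof of Lemma 3

We first show that $\bar u$ nearly maximizes $H_a$:

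$$
H_a(u)-H_a(\bar u)\le80\lambda\delta|E|\qquad\text{for all }u\in[-1,1]^A. \tag{7}
$$

This is immediate for $\lambda=0$, so assume $\lambda>0$.

Keep only the coordinates $u(i)$ and those $f(i,j)$ with $\{i,j\}\in E$. For ordered pairs of adjacent agents, let $(\nabla u)(i,j)=u(i)-u(j)$. Define

$$
V(u,f)=\big(-a+\lambda\nabla^{\mathsf T}f,\ -\lambda\nabla u\big).
$$

The linear part $Q$ of $V$ is skew-symmetric. Give coordinate $u(i)$ the weight $\omega_i=2\lambda d(i)$ and coordinate $f(i,j)$ the weight $\omega_{ij}=2\lambda$, and write $\|z\|^2=\sum_\alpha\omega_\alpha z_\alpha^2$. Each weight is at least the absolute sum of the corresponding row of $Q$. Therefore

$$
|\langle Qz,z'\rangle|\le\tfrac12\|z\|^2+\tfrac12\|z'\|^2. \tag{8}
$$

The drift that the agents actually compute at $z$ is $-(V(z)+\eta)/\omega$, coordinatewise, where $\eta$ is the effect of the bots. A bot on a link changes four coordinates of $V$ by at most $2\lambda$ each. An attached bot changes one coordinate by at most $2\lambda$. So $\|\eta\|_1\le8\lambda\epsilon|E|$ in every round.

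Consider one iteration, which produces $w$ and then $z^+$ from $z$, with perturbations $\eta$ and $\eta'$. Clipping is projection onto the cube in the weighted norm. Hence, for any point $p$ of the cube,

$$
\begin{aligned}
\langle V(w)+\eta',z^+-p\rangle&\le\tfrac12\big(\|z-p\|^2-\|z^+-p\|^2-\|z-z^+\|^2\big),\\
\langle V(z)+\eta,w-z^+\rangle&\le\tfrac12\big(\|z-z^+\|^2-\|w-z^+\|^2-\|z-w\|^2\big).
\end{aligned}
$$

Add these inequalities, and bound $\langle Q(w-z),w-z^+\rangle$ by (8). Coordinates of points in the cube differ by at most 2, so

$$
\langle V(w),w-p\rangle\le\tfrac12\big(\|z-p\|^2-\|z^+-p\|^2\big)+32\lambda\epsilon|E| .
$$

The left side is affine in $w$, because $Q$ is skew-symmetric. Average over the $\lfloor T/4\rfloor\ge T/8$ iterations, and use $\|p\|^2\le\sum_\alpha\omega_\alpha\le10\lambda|E|$. The average state $\bar w=(\bar u,\bar f)$ satisfies

$$
\langle V(\bar w),\bar w-p\rangle\le40\lambda|E|(\epsilon+1/T)\le80\lambda\delta|E| .
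$$

For $p=(u,\operatorname{sign}\nabla\bar u)$, the left side equals

$$
\langle a,u-\bar u\rangle-\lambda\langle\bar f,\nabla u\rangle+2\lambda\,\mathrm{TV}(\bar u)\ \ge\ H_a(u)-H_a(\bar u).
$$

This proves (7).

Now suppose $\chi(u-\bar u)\ge0$ coordinatewise. By (7) and the hypothesis on $a-\xi$,

$$
\Delta\|u-\bar u\|_1\le\langle a-\xi,u-\bar u\rangle\le80\lambda\delta|E|+H_\xi(\bar u)-H_\xi(u). \tag{9}
$$

Note that $|\chi-\bar u(i)|\ge1$ for every $i\in W$.

For (i), take $u\equiv\chi$ in (9). We have $H_\xi(\bar u)\le\Gamma_\lambda(\xi)$ and $-H_\xi(u)=H_\xi(-u)\le\Gamma_\lambda(\xi)$, which gives the claim.

For (ii), take $u=\bar u\vee u^\circ$ if $\chi=1$, and $u=\bar u\wedge u^\circ$ if $\chi=-1$. Submodularity of total variation gives

$$
H_\xi(\bar u\vee u^\circ)+H_\xi(\bar u\wedge u^\circ)\ge H_\xi(\bar u)+H_\xi(u^\circ).
$$

Since $u^\circ$ is a maximizer, it follows that $H_\xi(u)\ge H_\xi(\bar u)$. Also $u(i)=\chi$ wherever $u^\circ(i)=\chi$, so (9) gives (ii). ∎

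## Appendix III. Proof of Theorem 2

### A. The networks

Each network consists of a hub and $r$ arms, where $r\ge k^4$ is any multiple of $k$. Each arm has $\ell$ *reporters* and $k^2\ell$ *leaves*.

- In (a), $\ell=\lceil T/2\rceil$. The reporters form a path whose first agent is adjacent to the hub. The leaves are adjacent to its last agent.
- In (b), $\ell=1$. The reporter has a one-way link to the hub. The leaves have two-way links to one further agent, who has a one-way link from the hub.

The budget is $r/k$ bots. This gives $\epsilon=1/(k\ell(k^2+1))$ in (a) and $\epsilon=1/(k^3+2k)$ in (b), as required. In both cases, at least half of the agents are leaves.

In a run without bots, a leaf's estimate depends only on the signals of her own arm, the hub, and the reporters of other arms. In (a), this is because leaves of different arms are at distance $2\ell+2>T$. In (b), it follows from the link directions.

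### B. Silent bots

Let each agent forward every signal she knows, labeled by its origin and time, and output the average of all distinct signals she has. Let $n_i$ count the agents with a surviving path to $i$ of length at most $3T/4$, including $i$ herself. She receives at least $\lfloor T/4\rfloor$ signals from each, so her error is at most $C/\sqrt{n_iT}$.

At most $r/k\le r/2$ arms contain a deleted link, counting links to the hub. We bound the average of $n_i^{-1/2}$ in three parts.

- The hub and the agents of intact arms, apart from the reporters in (b), have $n_i\ge k^4\ell/32$. In (a), they hear the first $\lfloor T/8\rfloor$ reporters of every intact arm, since $\ell+1+T/8\le3T/4$. In (b), they hear every intact arm's reporter.
- The reporters in (b) form at most a $k^{-2}$ fraction of the agents, and each has $n_i=1$.
- The damaged arms have at most $2rk\ell$ agents in total. Their surviving internal links split them into at most $3r/k$ connected pieces, each of diameter at most $3T/4$. By Cauchy–Schwarz, they contribute at most $r\sqrt{6\ell}$ to $\sum_in_i^{-1/2}$.

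Since $n\ge rk^2\ell$, we conclude that

$$
R_0(\epsilon,T)\le\frac C{k^2\sqrt{\ell T}}. \tag{10}
$$

### C. Lying bots

Let $h=1/(16k\sqrt{\ell T})$, and consider the states $\theta^{(0)}=1/2$ and $\theta^{(1)}=1/2+h$. By Pinsker's inequality, the two laws of $N$ signals are at variation distance at most $h\sqrt{2N}$. In particular, the laws $P_0,P_1$ of the $\ell T$ reporter signals in one arm are at distance $v\le p:=1/(8k)$. Define probability measures $Q_0,Q_1$ by

$$
pQ_w=(1-p)(P_{1-w}-P_w)_++\big(p-(1-p)v\big)P_0,\qquad w\in\{0,1\}.
$$

Then $(1-p)P_0+pQ_0=(1-p)P_1+pQ_1$.

In state $\theta^{(w)}$, the adversary marks each arm independently with probability $p$ and draws false reporter signals for it from $Q_w$. It puts a bot on the link carrying that arm's messages to the hub. The bot sends what the arm would have sent with the false signals. If more than $r/k$ arms are marked, the adversary instead does nothing. By Markov's inequality, this has probability at most $1/8$.

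Fix a leaf $i$. Compare the actual run with a run without bots in which each marked arm other than her own uses its false signals. Her outputs in the two runs agree unless her own arm is marked or the budget is exceeded. This has probability at most $p+1/8\le3/16$.

In the comparison run, the reporter signals of other arms have the same law in both states. Her own arm and the hub hold at most $2k^2\ell T$ signals, whose two laws are at distance at most $2hk\sqrt{\ell T}=1/8$. Hence the laws of her actual output in the two states are at distance at most $3/16+1/8+3/16=1/2$.

Her errors in the two states therefore sum to at least $h/2$. Averaging over agents and states gives

$$
R(\epsilon,T)\ge\frac h8=\frac1{128k\sqrt{\ell T}}.
$$

Together with (10), this proves both parts of the theorem. ∎
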